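# EXACT THRESHOLDS FOR THE SOLVABILITY OF GENERALIZED EQUATIONS UNDER AUBIN CONTINUITY WITH LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized equation $y\in f(x)+F(x)$ in graded Fréchet spaces, near a solution for $y=0$. The function $f$ has a tame quadratic remainder, $F$ has closed graph, and the inverses of all nearby partial linearizations satisfy a tame Aubin estimate which loses one derivative in the data and in the base point. We show that the Nash–Moser theorem fails in this setting, and we determine exactly how fast the constants $C_k$ of the estimates, assumed log-convex, may grow. If the range space has smoothing operators with constants $O(C_k)$, solvability for all $y$ near $0$ is guaranteed if and only if $\log C_k=O(\beta^k)$ for some $\beta<2$. For data whose $k$-th norms are bounded by a small multiple of $C_k$, solvability and uniform convergence of the Newton method are each guaranteed if and only if $\sum 2^{-k}\log C_k<\infty$. In the counterexamples $f$ is bilinear, and there is no solution for a dense set of $y$. Even with constants independent of $k$, the map $f+F$ can fail to be open at points arbitrarily close to the reference point. If both spaces have smoothing operators, solvability needs no growth condition when $F$ has convex graph or the inverse linearizations are locally single-valued.

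*2020 Mathematics Subject Classification:* 49J53, 47J07, 58C15, 65J15.

*Key words:* generalized equation, Newton's method, Aubin continuity, Nash–Moser theorem.

We ask how much of the local theory of the Newton method for generalized equations survives a loss of derivatives. The problem is to solve

$$y\in f(x)+F(x)\tag{1}$$

for $x$, where $f:X\to Y$ is continuous and Gâteaux differentiable, $F:X\to 2^Y$ has closed graph, and $y$ is a parameter. The reference solution is $x=0$ for $y=0$. A *Newton sequence* is a sequence satisfying

$$x_{j+1}\in P_{x_j}(y),\qquad\text{where}\quad P_u=[f(u)+\nabla f(u)(\cdot-u)+F(\cdot)]^{-1}.\tag{2}$$

With $R(x,u)=f(x)-f(u)-\nabla f(u)(x-u)$ we have

$$x\in P_u(y)\iff y+R(x,u)\in f(x)+F(x).\tag{3}$$

The spaces $X$ and $Y$ are *graded Fréchet spaces*: each is complete with respect to a sequence of norms $|\cdot|_0\le|\cdot|_1\le\cdots$. Their closed unit balls for $|\cdot|_1$ are denoted by $U$ and $V$. *Smoothing operators with constants* $A_k$ are linear maps $S_\theta$, $\theta\ge1$, of the space into itself such that

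$$|S_\theta x|_k\le A_k\theta^{k-l}|x|_l,\qquad |x-S_\theta x|_l\le A_k\theta^{l-k}|x|_k\qquad(l\le k).$$

We do not assume that they exist unless we say so. A *weight* is a nondecreasing sequence $C=(C_k)_{k\ge0}$ with $C_0\ge1$ and $C_k^2\le C_{k-1}C_{k+1}$. Every sequence of constants is dominated by a weight. We put $\|x\|_C=\sup_k|x|_k/C_k$.

Our examples use the space $\mathbf s$ of real sequences $w=(w_n)_{n\ge1}$ for which all the norms $|w|_k=\sup_n n^k|w_n|$ are finite. Its closed bounded sets are compact, and truncation to $n\le\theta$ gives smoothing operators with $A_k=1$. We set

$$X_0=\mathbb R\times\mathbf s\times\mathbf s,\qquad |(t,w,z)|_k=\max\{|t|,|w|_k,|z|_k\},\qquad f_0(t,w,z)=tw\in\mathbf s.$$

We call the pair $(f,F)$ *$C$-regular* if $0\in f(0)+F(0)$ and the following two conditions hold for some $\kappa\ge1$.

(H1) For all $u,x\in U$ and all $k$,
$$|R(x,u)|_k\le\kappa C_k\big(|x-u|_k+|u|_k|x-u|_0\big)|x-u|_0.$$

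(H2) For all $u\in U$, $y,y'\in V$ and $x\in P_u(y)\cap U$ there exists $x'\in P_u(y')$ such that, for all $k$,
$$|x'-x|_k\le\kappa C_k\Big(|y'-y|_{k+1}+\big(|u|_{k+1}+|x|_{k+1}+|y|_{k+1}\big)|y'-y|_1\Big).$$

Condition (H2) is the Aubin continuity of $P_u$, uniform in $u$ and written as a tame estimate. For $F=0$ it follows from the usual tame right invertibility of $\nabla f(u)$. The terms with $x$ and $y$ play for $F$, which is not linearized, the role that the term with $u$ plays for $f$. The loss is normalized to one derivative. A loss of $r$ derivatives is reduced to this case by keeping every $r$-th norm, which replaces $C_k$ by $C_{rk}$.

In Banach spaces, Dontchev [3] proved that $(f+F)^{-1}$ is Aubin continuous exactly when the Newton method converges uniformly in the parameter, with a Lipschitz estimate for the limit. His proof rests on the invariance of the Aubin property under linearization, due to Dontchev and Hager [4], and passes through the uniform Aubin continuity of the maps $P_u$ [3, Lemma 1]. The dependence of whole Newton sequences on the parameter was later studied in [5] and [1]. After his Theorem 2, Dontchev observes that the argument is metric and extends to a Fréchet space $Y$. We take up this observation when regularity is measured by the grading rather than by a metric.

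In that case it is not enough to assume regularity of $f+F$. On $\mathbb R\times\mathbf s$ let $f(t,w)=(0,-tw)$ and $F(t,w)=\big(t,((t+1/n)w_n)_n\big)$. Then $f+F$ is linear and its inverse loses one derivative. Yet $P_0(t,g)$ is empty whenever $t=-1/n$ and $g_n\ne0$. This is why (H2) is imposed on all the linearizations, as is customary for equations.

For equations in spaces with smoothing operators, the Nash–Moser theorem gives local solvability however fast the tame constants grow; see Moser [14] and Hamilton [9]. Ekeland and Séré [7] removed the assumption on second derivatives. Łojasiewicz and Zehnder [13] showed that the theorem can fail when the loss grows with the index of the norm; here the loss is fixed. The closest set-valued results known to us are those of Huynh and Théra [11] and of Ivanov and Zlateva [12]. They extend a theorem of Ekeland [6] whose estimates do not depend on the base point, and they use derivatives of multifunctions. Estimates depending on the base point are left for future work in [12].

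We show that for generalized equations such estimates do not ensure that a solution exists. Theorem 1 gives the exact growth of $C_k$ up to which they do. Theorem 2 gives the different threshold up to which the uniform convergence of [3] persists. Theorem 3 shows that the obstruction to solvability requires both a nonconvex graph and multivalued inverses. Corollary 1 shows that the linearization theorem of [4] fails for tame estimates even with constants independent of $k$. The sufficiency proofs adapt familiar devices: smoothing of the data and of the point of linearization [10, 14], and Brjuno's series [2] as the test for a recursion $p_{j+1}=a_jp_j^2$, for which see also Garay and van Straten [8]. The main new step is the construction which proves necessity.

Our principal result is the following.

**Theorem 1.** *For a weight $C$, the following are equivalent:*

(i) *$\log C_k=O(\beta^k)$ for some $\beta\in(1,2)$;*

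(ii) *whenever $X$ and $Y$ are graded Fréchet spaces, $Y$ has smoothing operators with $A_k=O(C_k)$, and $(f,F)$ is $C$-regular, problem* (1) *has a solution for every $y$ in a neighborhood of $0$;*

(iii) *for every $F:X_0\to2^{\mathbf s}$ with closed graph such that $(f_0,F)$ is $C$-regular, the range of $f_0+F$ has nonempty interior.*

Clearly (ii) implies (iii). We need one lemma for (i) $\Rightarrow$ (ii) and two for (iii) $\Rightarrow$ (i). In all sufficiency proofs we multiply $C$ by a constant so that $\kappa=1$.

**Lemma 1.** *Let $(f,F)$ be $C$-regular with $\kappa=1$. Let the numbers $\omega_j(k)\ge1$ be nondecreasing in $k$ and satisfy*

$$\omega_{j+1}(k)\ge9C_{k+1}^2\,\omega_j(k+1),\tag{4}$$

*and put $a_j=\omega_j(1)$. Suppose that $\eta_j\in Y$ and $p_j,\nu_j\ge0$ satisfy, for all $j$ and $k$,*

$$|\eta_j|_1\le\tfrac12,\qquad|\eta_j|_k\le\omega_j(k),\qquad|\eta_{j+1}-\eta_j|_k\le\nu_j\omega_j(k),$$

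$$p_{j+1}=a_j^3(p_j^2+\nu_j),\qquad\sum_j a_jp_j\le\frac1{4C_1}.\tag{5}$$

*Let $x_1\in P_{x_0}(\eta_0)$, with $|x_0|_k$ and $|x_1-x_0|_k$ at most $p_0\omega_0(k)$ for all $k$. Then $x_0,x_1$ can be continued to a sequence in $U$ with*

$$x_{j+1}\in P_{x_j}(\eta_j),\qquad|x_{j+1}-x_j|_k\le p_j\omega_j(k).\tag{6}$$

*If all $\nu_j$ vanish and $|x_1-x_0|_0\le\lambda a_0p_0$ with $\lambda\le1$, the bound in* (6) *can be multiplied by $\lambda$ for $j\ge1$. If $\eta_j\to y$ and $\sum_jp_j\omega_j(k)<\infty$ for every $k$, then $x_j$ converges to a solution of* (1).

**Proof.** Suppose that $x_0,\dots,x_{j+1}$ have been found. For $i\le j+1$ we have $|x_i|_k\le2\sum_{l\le j}p_l\omega_l(k)$. Hence $x_i\in U$ and $|x_i|_k\le\omega_j(k)$. Put

$$r=R(x_{j+1},x_j),\qquad g=\eta_{j+1}-\eta_j-r,\qquad q=a_j^2\big(p_j|x_{j+1}-x_j|_0+\nu_j\big).$$

Since $|x_{j+1}-x_j|_0\le a_jp_j$, we have $q\le p_{j+1}\le1/(4C_1)$. Moreover, (H1) gives $|r|_k\le2C_ka_jp_j|x_{j+1}-x_j|_0\,\omega_j(k)$. Therefore

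$$|r|_k,\ |g|_k\le2C_k\,q\,\omega_j(k)/a_j,\qquad |r|_1,\ |g|_1\le2C_1q\le\tfrac12.$$

By (3), $x_{j+1}\in P_{x_{j+1}}(\eta_j+r)$, and $\eta_j+r\in V$. So (H2) provides $x_{j+2}\in P_{x_{j+1}}(\eta_{j+1})$ with

$$
\begin{aligned}
|x_{j+2}-x_{j+1}|_k&\le C_k\big(|g|_{k+1}+3\omega_j(k+1)|g|_1+\tfrac12|r|_{k+1}\big)\\
&\le9C_{k+1}^2\,q\,\omega_j(k+1)\le q\,\omega_{j+1}(k).
\end{aligned}
$$

This proves (6). If $\nu_j=0$ and $|x_{j+1}-x_j|_0\le\lambda a_jp_j$, then $q\le\lambda p_{j+1}$, and the second assertion follows by induction.

Under the last hypothesis $x_j$ is a Cauchy sequence, and $R(x_{j+1},x_j)\to0$ by (H1). Since $f+F$ has closed graph, we may pass to the limit in $\eta_j+R(x_{j+1},x_j)\in(f+F)(x_{j+1})$. □

We now construct the examples. Their graphs are generated by moves which push $y$ away from a prescribed sequence $b$, while the component $z$ of $x$ records the moves already made. Under the conditions given later, $y$ cannot converge to $b$ while $z$ stays bounded.

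Fix $b,v\in\mathbf s$ with positive entries, and a nonempty set $E\subset[0,1]$. Let $(x,y)$ and $(x',y')$ be points of $X_0\times\mathbf s$, with $x=(t,w,z)$ and $x'=(t',w',z')$. We call the passage from the first to the second a *move of length* $\gamma\ge0$ if $z_1'=z_1$ and, for each $n\ge2$, there is $h_n\in[0,\gamma/n]$ such that

$$z_n'=(1+n\gamma)z_n,\qquad|y_n'-b_n|\ge\big(|y_n-b_n|-h_n\big)_++n\gamma h_n+n\gamma^2z_n.\tag{7}$$

A *chain* is a finite succession of moves starting at $((0,0,\varepsilon v),0)$ for some $\varepsilon\in E$. Staying at a point is a move of length zero, and $z\ge0$ along every chain. Let $\Gamma$ be the closure of the set of endpoints of chains, and define

$$F(x)=\{y-f_0(x):(x,y)\in\Gamma\}.\tag{8}$$

Then $F$ has closed graph, and $\Gamma$ is the graph of $f_0+F$. If $x-u=(\alpha,\xi,\zeta)$, then $R(x,u)=\alpha\xi$. Thus (H1) holds for $f_0$ with every weight.

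**Lemma 2.** *For $f_0$ and the map* (8), *let $x=(t,w,z)\in P_u(\eta)$, $|x-u|_1\le2$ and $g\in\mathbf s$. Then there exists $x'\in P_u(\eta+g)$ such that, for all $k$,*

$$|x'-x|_k\le3|g|_{k+1}+\big(3|x-u|_{k+1}+9|z|_{k+1}\big)|g|_1.\tag{9}$$

**Proof.** Put $y=\eta+R(x,u)$, so that $(x,y)\in\Gamma$. By (3), we must find $x'$ satisfying (9) and such that $(x',y')\in\Gamma$, where

$$y'=y+g+R(x',u)-R(x,u).\tag{10}$$

Suppose first that $(x,y)$ is the endpoint of a chain. Write $x-u=(\alpha,\xi,\zeta)$ and $\gamma=3|g|_1$. Choose $\Delta t=\pm\gamma/3$ so that $|\alpha+\Delta t|\ge\gamma/3$. Put $\tilde g=g+\Delta t\,\xi$ and $h_n=|\tilde g_n|$. Since $|\xi|_1\le2$, we have $h_n\le\gamma/n$. Define

$$\Delta w_n=\pm3n(h_n+\gamma z_n),$$

choosing the sign so that the product of $(\alpha+\Delta t)\Delta w_n$ and $y_n+\tilde g_n-b_n$ is nonnegative. Let $x'=(t+\Delta t,w+\Delta w,z')$, where $z'$ is prescribed by a move of length $\gamma$. Then (10) reads $y'=y+\tilde g+(\alpha+\Delta t)\Delta w$, and so

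$$|y_n'-b_n|\ge|y_n+\tilde g_n-b_n|+n\gamma(h_n+\gamma z_n).$$

Thus (7) holds and $(x',y')\in\Gamma$. Estimate (9) follows from

$$|\Delta t|=|g|_1,\qquad|\Delta w|_k\le3|\tilde g|_{k+1}+3\gamma|z|_{k+1},\qquad|z'-z|_k\le\gamma|z|_{k+1}.$$

In general, let $(x^i,y^i)$ be endpoints of chains converging to $(x,y)$. Apply the construction to them with $u^i=u+x^i-x$ and the same $g$. By (9) the resulting points form a bounded sequence in $X_0$, so a subsequence converges. Relations (9) and (10) pass to the limit, and $\Gamma$ is closed. □

The next lemma applies to limits of arbitrary chains. For this reason it will exclude all solutions, and not only limits of Newton sequences.

**Lemma 3.** *Let $((t,w,z),y)\in\Gamma$, with $z_1>0$ and $y_n=b_n$ for all $n\ge n_0$, where $n_0\ge2$. Then there are $c>0$ and positive numbers $\tau_0\ge\tau_1\ge\cdots$ with the following properties, where $\Pi_j=\tau_0\cdots\tau_{j-1}$ and $\Pi_0=1$. First,*

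$$c\,n^{j+1}v_n\Pi_j\le j!\qquad(j\ge0,\ n\ge n_0).\tag{11}$$

*Second, for every $j\ge1$, either $\tau_j\ge\tau_{j-1}/2$, or both of the following hold for all $n\ge n_0$:*

$$(j+1)!\,\tau_j\ge nb_n\prod_{i=0}^{j-1}\min\{1,n\tau_i\},\tag{12}$$

$$(j+1)!\,\tau_j\ge c\min\{b_n,v_n\}\,n^j\,\Pi_j.\tag{13}$$

**Proof.** Consider first a single chain, with initial parameter $\varepsilon$ and final components $\hat z,\hat y$. Arrange the lengths of its moves as $\delta_0\ge\delta_1\ge\cdots$, appending moves of length zero as needed, and put $\tau_j=\sum_{i\ge j}\delta_i$. Fix $n\ge2$ and $j\ge0$.

We have $\hat z_n=\varepsilon v_n\prod_i(1+n\delta_i)$. The $j$-th elementary symmetric function of the $\delta_i$, multiplied by $j!$, is the sum of $\delta_{i_1}\cdots\delta_{i_j}$ over ordered tuples of distinct indices. After any $l$ indices have been chosen, the remaining lengths add up to at least $\tau_l$. The sum is therefore at least $\Pi_j$, and

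$$\varepsilon\,n^{j+1}v_n\Pi_j\le j!\,|\hat z|_1.\tag{14}$$

Let $J$ be a set of $j$ longest moves. Along the chain we follow the quantity

$$\rho=|y_n-b_n|+\frac1n\,(\text{total length of the moves outside }J\text{ made so far}),$$

where $y_n$, and $z_n$ below, denote current values. It starts at $b_n$ and ends at $|\hat y_n-b_n|+\tau_j/n$. By (7), a move outside $J$ does not decrease $\rho$, because $h_n\le\gamma/n$. Since $(a-h)_++h\ge a$, a move in $J$ of length $\gamma$ gives a new value

$$\rho'\ge\min\{1,n\gamma\}\,\rho,\qquad\text{and also}\qquad\rho'\ge n\gamma^2z_n.$$

The first inequality yields

$$n|\hat y_n-b_n|+\tau_j\ge nb_n\prod_{i<j}\min\{1,n\delta_i\}.\tag{15}$$

We claim that, in addition,

$$n|\hat y_n-b_n|+\tau_j\ge\varepsilon\min\{b_n,v_n\}\prod_{i<j}(n\delta_i).\tag{16}$$

If $n\gamma<1$ for all moves in $J$, this follows from (15). Otherwise consider the last move of $J$, in the order of the chain, with $n\gamma\ge1$. Just before it, $z_n$ is at least $\varepsilon v_n$ times the product of the factors $n\gamma$ of the earlier moves of $J$. Just after it, $n\rho\ge(n\gamma)^2z_n\ge(n\gamma)z_n$. Each later move of $J$ gives $\rho'\ge n\gamma\rho$. This proves (16).

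Now take chains whose endpoints converge to the given point. Moves preserve $z_1$, so the initial parameters converge to $\varepsilon=z_1/v_1>0$. By (14) with $j=1$, the numbers $\tau_0$ are bounded. After passing to a diagonal subsequence, every $\tau_j$ converges, and so does every $\delta_j=\tau_j-\tau_{j+1}$. We keep the same notation for the limits. For $n\ge n_0$ they satisfy (14)–(16) with $\hat z=z$ and $\hat y_n=b_n$. This gives (11) with $c=\varepsilon\min\{1,1/|z|_1\}$.

If $\tau_j<\tau_{j-1}/2$, then $\tau_j\le\delta_{j-1}$. Hence, for $i<j$,

$$\tau_i=\delta_i+\cdots+\delta_{j-1}+\tau_j\le(j-i+1)\delta_i.$$

Substitution into (15) and (16) gives (12) and (13). Finally, $\tau_0>0$ by (15) with $j=0$, and the alternative just proved gives $\tau_j>0$ by induction. □

To match the construction to a weight $C$, suppose that the nondecreasing ratios $\mu_k=C_{k+1}/C_k$ tend to infinity. (Otherwise $\log C_k=O(k)$.) Set

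$$v_n=\inf_{k\ge0}C_kn^{-k-1}.\tag{17}$$

Then $v_n>0$ and $|v|_{k+1}\le C_k$. Log-convexity gives $C_l\mu_k^{-l}\ge C_k\mu_k^{-k}$ for all $l$. For $n=\lfloor\mu_k\rfloor$ it follows that $nv_n\ge C_k\mu_k^{-k}$. Thus, for every $n_0$,

$$\sup_{n\ge n_0}n^{k+1}v_n\ge2^{-k}C_k\qquad\text{for all large }k.\tag{18}$$

Take this $v$ and $E=\{1\}$ in (8), and move the starting point to the origin:

$$F_b(x)=F\big(x+(0,0,v)\big).$$

The translation does not change $f_0$. By Lemma 2 and the bound $|v|_{k+1}\le C_k$, *the pair $(f_0,F_b)$ is $C$-regular with $\kappa=12$, for every positive $b\in\mathbf s$.* All points of $\Gamma$ now have $z_1=v_1>0$. So Lemma 3 applies as soon as the range of $f_0+F_b$ meets the set

$$D_b=\{y\in\mathbf s:\ y_n=b_n\text{ for all large }n\},$$

which is dense in $\mathbf s$.

**Proof of Theorem 1.** (i) $\Rightarrow$ (ii). We may assume that $\kappa=1$ and $A_k\le C_k$. Put $\theta_j=\exp(\beta^j)$ and

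$$W_j(k)=\prod_{i=1}^{j+1}9C_{k+i}^3,\qquad\omega_j(k)=W_j(k)\,\theta_{j+1}^k\prod_{i=1}^j\theta_i.\tag{19}$$

Both families satisfy (4). By (i), there are numbers $m_k$ such that $\omega_j(k)\le\theta_j^{m_k}$ for all $j$. Write $m=m_1$.

Given $y$, let $\eta_0=0$ and $\eta_j=S_{\theta_j}y$ for $j\ge1$. Then $\eta_j\to y$. For $j\ge1$ and any $N$,

$$|\eta_{j+1}-\eta_j|_k\le\begin{cases}2C_N\theta_j^{k-N}|y|_N,&k\le N,\\ 2C_k\theta_{j+1}^{k-N}|y|_N,&k>N.\end{cases}$$

Also $|\eta_j|_k\le C_k\theta_j^k|y|_0$, and $\theta_0=e$. Hence

$$\nu_j:=\sup_k\frac{|\eta_{j+1}-\eta_j|_k}{\omega_j(k)}\le e^NC_N|y|_N\,\theta_j^{-N}\qquad\text{for all }j,N\ge0.\tag{20}$$

Choose an integer $L$ with

$$(2-\beta)L\ge3m+2,\qquad\sum_j\theta_j^{m-L}\le\frac1{4C_1},$$

and suppose that $|y|_{2L}\le e^{-2L}/(2C_{2L})$. Then $|\eta_j|_1\le1/2$, $|\eta_j|_k\le\omega_j(k)$ and $\nu_j\le\theta_j^{-2L}$. Define $p_j$ by the recursion in (5), with $p_0=0$. If $p_j\le\theta_j^{-L}$, then

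$$p_{j+1}\le2\theta_j^{3m-2L}\le\theta_{j+1}^{-L}.$$

So this bound holds for all $j$, and Lemma 1 applies with $x_0=x_1=0$.

If $p_j=O(\theta_j^{-L'})$ for some integer $L'\ge L$, then (20) with $N=2L'$ gives $p_{j+1}=O(\theta_j^{3m-2L'})=O(\theta_{j+1}^{-L'-1})$. Thus $p_j$ decays faster than every power of $\theta_j$. All the series $\sum_jp_j\omega_j(k)$ converge, and (1) has a solution.

(iii) $\Rightarrow$ (i). Suppose that (i) fails. For $d=1,2,\dots$ put $\varphi_d=2-2^{-d-1}$, and choose increasing integers $k_d\ge4d$ with

$$\log C_{k_d}\ge d\,4^d\varphi_d^{k_d}.\tag{21}$$

Let $N_0=0$ and $N_d=\exp(3^{k_d})$, and define $b_n=n^{-d-1}$ for $N_{d-1}<n\le N_d$. Then $b\in\mathbf s$, and $b_n\ge n^{-d-1}$ for all $n\le N_d$. We show that the range of $f_0+F_b$ misses $D_b$, which contradicts (iii).

If it does not, take $n_0$, $c$ and $\tau_j$ from Lemma 3. Put $\tau_i=\tau_0$ for $i<0$, and

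$$B=1+n_0\tau_0,\qquad\ell_i=\log(B/\tau_i)>0.$$

We claim that, whenever $j\ge1$ and $\ell_{j-d}\le3^{k_d}$,

$$\ell_j\le\ell_{j-1}+\cdots+\ell_{j-d}+\log\big(B\,(j+1)!\big).\tag{22}$$

This is clear if $\tau_j\ge\tau_{j-1}/2$. Otherwise apply (12) with $n=\max\{n_0,\lceil1/\tau_{j-d}\rceil\}$. We have $n\le B/\tau_{j-d}\le N_d$, and $\min\{1,n\tau_i\}=1$ if $i\le j-d$ or $i\le0$. Therefore

$$(j+1)!\,\tau_j\ge n^{-d}\prod_{i=j-d}^{j-1}\min\{1,n\tau_i\}=\prod_{i=j-d}^{j-1}\min\{1/n,\tau_i\}\ge\prod_{i=j-d}^{j-1}\frac{\tau_i}B,$$

which is (22).

Choose $Q\ge\ell_0$ such that $\log(B\,(j+1)!)\le Q(3/2)^j$ for all $j\ge1$. This number does not depend on $d$. Since $k_d\ge4d$, we have $Q4^d2^{k_d}\le3^{k_d}$ for large $d$. Fix such a $d$, and write $\varphi=\varphi_d$ and $k=k_d$. We prove by induction that

$$\ell_j\le Q4^d\varphi^j\qquad(-d\le j\le k).$$

For $j\le0$ this follows from $4^d\varphi^{-d}\ge1$. For $1\le j\le k$, the induction hypothesis makes (22) applicable. Since

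$$\sum_{i=1}^d\varphi^{-i}=\frac{1-\varphi^{-d}}{\varphi-1}\le\frac{1-2^{-d}}{1-2^{-d-1}}\le1-2^{-d-1},$$

we obtain $\ell_j\le Q4^d\varphi^j(1-2^{-d-1})+Q\varphi^j\le Q4^d\varphi^j$.

It follows that $-\log\Pi_k\le\sum_{i=0}^{k-1}\ell_i\le2Q4^d\varphi^k$. By (11) and (18), for large $d$,

$$\log C_k\le2Q4^d\varphi^k+\log(2^kk!/c)\le(2Q+1)4^d\varphi^k.$$

This contradicts (21) once $d>2Q+1$. □

The iteration used in Theorem 1 smooths the parameter. Our second theorem concerns the method (2) itself, for data whose norms grow no faster than the constants. No smoothing operators are required. Statement (ii) is the counterpart of the uniform convergence in [3, Theorem 1], and (iii) shows that beyond the threshold no other method can do better.

**Theorem 2.** *For a weight $C$, the following are equivalent:*

(i) *$\sum_k2^{-k}\log C_k<\infty$;*

(ii) *for every $C$-regular pair $(f,F)$ between graded Fréchet spaces there are positive constants $\sigma,K_0,K_1,\dots$ with this property. If $\|y\|_C\le\sigma$ and $\|x_0\|_C\le\sigma$, then some Newton sequence starting at $x_0$ converges to a solution $x$ of* (1), *with*
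$$|x_j-x|_k\le K_k\,2^{-2^j}\qquad\text{for all }j,k.$$
*If $x_0$ solves* (1) *for some $y_0$ with $\|y_0\|_C\le\sigma$, the sequence can be chosen so that also $|x-x_0|_k\le K_k|y-y_0|_{k+1}$ for all $k$;*

(iii) *for every $F:X_0\to2^{\mathbf s}$ with closed graph such that $(f_0,F)$ is $C$-regular, the range of $f_0+F$ contains $\{y:\|y\|_C\le\sigma\}$ for some $\sigma>0$.*

**Proof.** (i) $\Rightarrow$ (ii). Let $\kappa=1$. If $|u|_1\le1/(2C_1)$, then (H1) gives $|R(0,u)|_k\le C_k|u|_k$, and $0\in P_u(-R(0,u))$ by (3). Applying (H2), we find for every such $u$ and every $\eta\in V$ a point

$$\hat x\in P_u(\eta)\quad\text{with}\quad|\hat x|_k\le C_k|\eta|_{k+1}+5C_{k+1}^2|u|_{k+1}\quad\text{for all }k.\tag{23}$$

We use Lemma 1 with $\omega_j=W_j$ from (19), $\eta_j=y$ and $\nu_j=0$. By (i),

$$\sum_{j\ge0}2^{-j}\log W_j(k)=\sum_{i\ge1}2^{2-i}\log(9C_{k+i}^3)<\infty.$$

Hence $W_j(k)\le T_k2^{2^j}$ for some constants $T_k$, and $\Lambda=\prod_ja_j^{3/2^{j+1}}$ is finite. The recursion $p_{j+1}=a_j^3p_j^2$ gives $p_j\le(\Lambda p_0)^{2^j}$. Fix $p_0>0$ so small that $\Lambda p_0\le1/4$ and (5) holds. Then

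$$p_jW_j(k)\le T_k2^{-2^j}.$$

Take $\sigma=p_0$, and let $\|y\|_C,\|x_0\|_C\le\sigma$. Both $|y|_1$ and $|x_0|_1$ are at most $a_0p_0\le1/(4C_1)$. By (23) there is $x_1\in P_{x_0}(y)$ with

$$|x_1-x_0|_k\le7\sigma C_{k+1}^3\le p_0W_0(k).$$

Lemma 1 gives a Newton sequence converging to a solution $x$, with $|x_j-x|_k\le2T_k2^{-2^j}$.

If $x_0$ solves (1) for $y_0$, then $x_0\in P_{x_0}(y_0)$, and we choose $x_1$ directly from (H2). This gives

$$|x_1-x_0|_k\le2C_{k+1}^2|y-y_0|_{k+1}\le p_0W_0(k).$$

Lemma 1 with $\lambda=|x_1-x_0|_0/(a_0p_0)$ now yields

$$|x-x_1|_k\le\lambda T_k\le2C_1^2T_k\,p_0^{-1}|y-y_0|_1.$$

Adding the two estimates proves (ii).

The implication (ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). Suppose that the series diverges. Take $v$ from (17) and $b=v$. The tails $v-S_\theta v$ belong to $D_v$ and satisfy $\|v-S_\theta v\|_C\le1/\theta$. So it suffices to show that the range of $f_0+F_v$ misses $D_v$.

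If it does not, apply Lemma 3 and put $H_j=\sup_{n\ge n_0}n^jv_n$. For every $j\ge1$,

$$\tau_j\ge\frac{cH_j\Pi_j}{(j+1)!}.$$

Indeed, if $\tau_j<\tau_{j-1}/2$, this is (13). Otherwise it follows from (11) with index $j-1$, which says that $cH_j\Pi_{j-1}\le(j-1)!$. Since $\Pi_{j+1}=\tau_j\Pi_j$, we obtain

$$\frac{\log\Pi_{j+1}}{2^{j+1}}\ge\frac{\log\Pi_j}{2^j}+\frac1{2^{j+1}}\log\frac{cH_j}{(j+1)!}.$$

By (18), $H_j\ge2^{1-j}C_{j-1}$ for large $j$, so the last terms have sum $+\infty$. Thus $2^{-j}\log\Pi_j\to+\infty$. This is impossible, because $\Pi_j\le\tau_0^j$. □

The two thresholds are different. For the weight $C_k=\exp\big(2^k/(k+3)^2\big)$, the Newton method always converges uniformly on a ball $\|y\|_C\le\sigma$, and yet the range of $f+F$ may have empty interior. The convergence in Theorem 2 is R-quadratic in each norm; we do not assert Q-quadratic convergence.

For two basic classes of generalized equations, solvability requires no growth condition. The proof is a version of Moser's scheme [14], and its convex case uses the convex combination argument of Robinson [15].

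**Theorem 3.** *Let $X$ and $Y$ have smoothing operators, and let $(f,F)$ be $C$-regular for an arbitrary weight $C$. Suppose that either*

(a) *$P_u(y)\cap U$ contains at most one point for all $u\in U$ and $y\in V$, or*

(b) *$F$ has convex graph.*

*Then* (1) *has a solution for every $y$ in a neighborhood of $0$.*

**Proof.** Let $\kappa=1$, $\theta_{j+1}=\theta_j^{3/2}$ and $S_j=S_{\theta_j}$, with $\theta_0$ to be chosen. Below, $K$ and $K_k$ denote constants independent of $j$ and $\theta_0$. The constant $K$ is independent of $y$, and $K_k$ depends on $y$ only through an upper bound for $|y|_{k+1}$. Starting from $x_0=0$ and $\eta_0=0$, we construct points with

$$x_j\in P_{u_j}(\eta_j),\qquad u_j=S_jx_j.$$

Put $\rho_j=|y-\eta_j|_2$ and $M_j(k)=1+|x_j|_k+|\eta_j|_k$.

There is $\delta>0$ such that, if $|y|_2,|x_j|_2,\rho_j\le\delta$, we can find $\eta'$ and $x_{j+1}\in P_{u_j}(\eta')\cap U$ with

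$$
\begin{gathered}
|x_{j+1}-x_j|_0\le K\rho_j,\qquad|x_{j+1}|_k+|\eta'|_k\le K_k\theta_jM_j(k),\\
|\eta'-y|_0\le K_k\theta_j^{-k}M_j(k).
\end{gathered}\tag{24}
$$

To see this, note that (23) used no growth condition, and that $|u_j|_{k+1}\le A_{k+1}\theta_j|x_j|_k$.

In case (a) take $\eta'=y$. One point of $P_{u_j}(y)$ is given by (23), and it satisfies the second estimate. Another is obtained from $x_j$ by (H2), and it lies within $K\rho_j$ of $x_j$ in the norm $|\cdot|_1$. For small $\delta$ both belong to $U$, so they coincide.

In case (b), if $\rho_j=0$, take $x_{j+1}=x_j$ and $\eta'=y$. Otherwise let $\lambda=\rho_j/\delta$ and $\hat\eta=S_j\big(\eta_j+(y-\eta_j)/\lambda\big)$. Then $|\hat\eta|_2\le3A_2\delta$, so for small $\delta$ (23) gives $\hat x\in P_{u_j}(\hat\eta)\cap U$. The graph of $P_{u_j}$ is convex, and we set

$$(x_{j+1},\eta')=(1-\lambda)(x_j,\eta_j)+\lambda(\hat x,\hat\eta).$$

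Now (24) follows from $|x_{j+1}-x_j|_0\le2\lambda$ and the identities

$$\lambda\hat\eta=S_j\big(y-(1-\lambda)\eta_j\big),\qquad y-\eta'=(I-S_j)\big(y-(1-\lambda)\eta_j\big).$$

In both spaces we have $|h|_l\le A_l\theta_j^l|h|_0+A_k\theta_j^{l-k}|h|_k$ for $l\le k$. Together with (24), this gives

$$|x_{j+1}-x_j|_l\le KA_l\theta_j^l\rho_j+K_k\theta_j^{l+1-k}M_j(k).\tag{25}$$

Suppose that also $|x_{j+1}|_2\le\delta$, so that $u_{j+1}\in U$ for small $\delta$. Put

$$\eta_{j+1}=\eta'+R(x_{j+1},u_j)-R(x_{j+1},u_{j+1}).$$

Then $x_{j+1}\in P_{u_{j+1}}(\eta_{j+1})$ by (3). Both $|x_j-u_j|_0$ and $|x_{j+1}-u_{j+1}|_0$ are at most $\min\{2,K_k\theta_j^{1-k}M_j(k)\}$. Hence (H1) and (24) give $|y-\eta_{j+1}|_0\le K\rho_j^2+K_k\theta_j^{1-k}M_j(k)$. Using (H1) in the $k$-th norm and interpolating once more, we obtain for $k\ge2$

$$M_{j+1}(k)\le K_k\theta_jM_j(k),\qquad\rho_{j+1}\le K\theta_j^2\rho_j^2+K_k\theta_j^{3-k}M_j(k).\tag{26}$$

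Take $\theta_0$ large and $|y|_{17}\le\theta_0^{-6}$. With $k=16$ and $l=2$, estimates (25) and (26) give by induction

$$\rho_j\le\theta_j^{-6},\qquad M_j(16)\le\theta_j^3,\qquad|x_{j+1}-x_j|_2\le\theta_j^{-3}.$$

In particular, all the smallness conditions remain valid, and the construction continues indefinitely.

For every $k\ge2$, the first inequality in (26) implies $M_j(k)=O(\theta_j^3)$. If $\rho_j=O(\theta_j^{-a})$ with $a\ge6$, the second inequality with large $k$ improves the exponent to $4(a-1)/3\ge a+2/3$. Thus $\rho_j$ decays faster than every power of $\theta_j$. By (25), $x_j$ converges in $X$. Moreover, $x_j-u_j\to0$, and $\eta_j\to y$ by interpolation. Passing to the limit in $\eta_j+R(x_j,u_j)\in(f+F)(x_j)$ completes the proof. □

The weights excluded by Theorems 1 and 2 grow very fast, but they cannot be avoided in a neighborhood. Moving the reference point to a nearby solution $x$ brings the norms of $x$ into the constants, and these norms may grow arbitrarily fast. This leads to the following consequence for the linearization theorem of [4].

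**Corollary 1.** *There are a map $F:X_0\to2^{\mathbf s}$ with closed graph and an open set $\Omega\subset X_0$ such that:*

(i) *$(f_0,F)$ is $C$-regular for the constant weight $C_k=1$;*

(ii) *$\Omega$ contains solutions of $0\in f_0(x)+F(x)$ arbitrarily close to $0$;*

(iii) *the set $(f_0+F)(\Omega)$ has empty interior.*

*Hence $(f_0+F)^{-1}$ satisfies no tame Aubin estimate in any neighborhood of $(0,0)$, whatever the constants and the loss of derivatives.*

**Proof.** Define $v$ by (17) for the weight $\exp(2^k)$. In (8) take $b=v$ and $E=[0,1]$, and let $\Omega=\{(t,w,z):z_1>0\}$. Then $(0,0)\in\Gamma$, and Lemma 2 gives (i) with $\kappa=12$. The points $(0,0,\varepsilon v)$, $0<\varepsilon\le1$, give (ii). Lemma 3 applies to every $(x,y)\in\Gamma$ with $x\in\Omega$ and $y\in D_v$, and the last part of the proof of Theorem 2 shows that there is no such point. This gives (iii). A tame Aubin estimate at one of the solutions in (ii) would make $(f_0+F)(\Omega)$ a neighborhood of $0$. □

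The examples also bear on conditions stated through derivatives of multifunctions. Apply Lemma 2 with $u=x$ and $\lambda g$ in place of $g$, and let $\lambda\downarrow0$. By compactness, at every point of $\Gamma$ the contingent cone to $\Gamma$ contains a pair $(h,g)$ with $|h|_k\le3|g|_{k+1}+9|x|_{k+1}|g|_1$. So tame surjectivity of the contingent derivative, with estimates depending on the base point, does not give a closed multifunction a range with nonempty interior. Our maps $F$ are set-valued and are built for the purpose. We do not know whether the same thresholds are sharp when $F$ is required to be a continuous function.
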